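\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\term}[1]{\textit{\textbf{#1}}}
\DeclareMathOperator{\bet}{bet}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\val}{val}

\title{When Does the Girvan--Newman Algorithm Work?\\ Recovery Thresholds for Betweenness, Current Flow and $k$-Harmonic Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Girvan--Newman algorithm clusters a graph by repeatedly deleting its most central edge. It has been a standard method since 2002, but to our knowledge it has no recovery guarantee. We determine its worst-case breakdown point up to logarithmic factors. Suppose the communities are expanders of comparable size, with degrees and edge expansion of order $h$. The algorithm recovers all but $o(n)$ vertices when at most $h^2/\mathrm{polylog}\,n$ edges join different communities, however they are placed. For every $h$, some instance with $O(h^2)$ such edges makes it misplace a quarter of the graph. Both statements hold for shortest-path and for current-flow betweenness. One extra rule raises the tolerance of the shortest-path version to a $1/\mathrm{polylog}\,n$ fraction of all edges. We also analyze the $k$-harmonic version of Black, Lin, Wong and Nayyeri. For fixed $k\ge2$, its exact recovery threshold in the dense two-block model is $q/p=\Theta(n^{-1/(k+1)})$, whereas $k\ge\ln n$ tolerates $q/p$ of order $1/\log n$.
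\end{abstract}

\section{Introduction}

The algorithm of \citet{GN02} scores every edge, deletes an edge of highest score, and recomputes the scores. The components that appear are reported as communities. The original score is shortest-path betweenness. \citet{NG04} added current-flow betweenness, and \citet{BLWN24} proposed the biharmonic distance and its $k$-harmonic generalization.

All these scores rest on one observation: a sparse cut must contain an edge of high score. This does not show that the algorithm finds the cut. Edges inside a community may score even higher. Deleting them creates new bottlenecks, which attract further deletions. Whether the algorithm works depends on whether this feedback dies out. Our answer can be summarized as follows.
\begin{center}
\textit{In the worst case, Girvan--Newman tolerates about as many edges between communities\\ as the square of the expansion inside them.}
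\end{center}

\subsection{Contributions}

Table~\ref{tab} summarizes the results. All of them hold for every way of breaking ties.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Score}&\textbf{Always succeeds if}&\textbf{Can fail at}&\textbf{Block model, constant $p$}\\\hline
Shortest-path&$c\lesssim h^2/\log^5n$&$c=O(h^2)$&$o(n)$ errors if $q\lesssim1/\log^3n$\\\hline
Shortest-path, guarded&$c=o(m/\log^3n)$&--&$o(n)$ errors if $q=o(1/\log^3n)$\\\hline
Current-flow&$c\lesssim h^2/\log^2n$&$c=O(h^2)$&exact if $q\lesssim1/\log n$\\\hline
$k$-harmonic, $k\ge\ln n$&$c\lesssim h^2/\log^2n$&--&exact if $q\lesssim1/\log n$\\\hline
$k$-harmonic, fixed $k$&--&--&exact recovery threshold $\Theta(n^{-1/(k+1)})$\\\hline
\end{tabular}
\caption{Here $c$ counts the edges between communities, $h$ is the edge expansion inside them, and $m$ counts all edges. Success means $o(n)$ errors, and $\lesssim$ hides a small constant.}
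\label{tab}
\end{table}

\paragraph{A Guarantee for the Original Algorithm.}
Theorem~\ref{thm:main} is deterministic. It assumes nothing about the position of the edges between communities or about how shortest paths are distributed inside them.

\paragraph{A Matching Obstruction and a Repair.}
Theorem~\ref{thm:zip} shows that $h^2$ is the right order. In particular, the algorithm can fail on two bounded-degree expanders joined by $O(1)$ edges. Theorem~\ref{thm:guard} removes the obstruction with a rule that acts only when the diameter exceeds $C\log n$.

\paragraph{Electrical Scores and the Choice of $k$.}
Theorem~\ref{thm:elec} gives guarantees for the current-flow and $k$-harmonic versions. Theorem~\ref{thm:k} locates the threshold of the latter within a factor $2^{1/(k+1)}$. This addresses, for the block model, the question of \citet{BLWN24} of how to choose $k$.

\subsection{Related Work}

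\paragraph{Girvan--Newman.}
The support for the algorithm in \citet{GN02}, \citet{NG04} and the survey of \citet{F10} is heuristic and experimental. The closest rigorous statements we know are those of \citet{BLWN24}, which relate sparse cuts to edges of large biharmonic distance in a fixed graph. They do not follow the graph through a sequence of deletions.

\paragraph{Other Clustering Algorithms.}
Spectral and semidefinite methods tolerate more noise than we prove here \citep{PSZ17,ABH16}, although spectral partitioning has bad instances of its own \citep{GM98}. Our aim is closer to the analyses of the Louvain heuristic \citep{CKMS20} and of label propagation \citep{KPS13,KLMP}: to find out what a widely used procedure actually does.

\paragraph{Borrowed Techniques.}
Lemma~\ref{lem:budget} adapts the logarithmic charging argument for greedy set cover. Lemma~\ref{lem:prune} is a standard form of expander pruning \citep{SW19}, and the guard uses region growing \citep{LR99}. Lemma~\ref{lem:cut} extends to $k\ge2$ a bound that \citet{BLWN24} prove for $k=2$. The degree terms in Lemma~\ref{lem:entries} are analogous to those found for effective resistance by \citet{LRH14}.

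\subsection{Overview of the Paper}
Section~\ref{sec:bg} fixes notation. Sections~\ref{sec:bet} and~\ref{sec:zip} treat the guarantee, the obstruction and the repair. Sections~\ref{sec:elec} and~\ref{sec:k} treat the electrical scores. The proofs are in the appendices.

\section{Background}\label{sec:bg}

Graphs are simple and unweighted, with $n$ vertices and $m$ edges. The Laplacian is $L=D-A$, with eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenvectors $y_1,y_2,\dots$. The volume $\vol(S)$ is the sum of the degrees in $S$. A graph has \term{edge expansion} at least $h$ if every set $S$ of at most half its vertices has at least $h|S|$ outgoing edges.

We use three standard facts. The edge expansion is at least $\lambda_2/2$. Expansion $h$ and maximum degree $\Delta$ imply $\lambda_2\ge h^2/(2\Delta)$ (Cheeger's inequality). Deleting $j$ vertices lowers $\lambda_2$ by at most $j$ \citep{Fi73}.

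\paragraph{Scores.}
Let $\pi_{st}(e)$ be the fraction of shortest $s$--$t$ paths that contain the edge $e=\{u,v\}$. Let $p_{st}=L^+(1_s-1_t)$. The \term{shortest-path betweenness}, \term{current-flow betweenness} and \term{$k$-harmonic distance} of $e$ are
\[
\bet(e)=\sum_{\{s,t\}}\pi_{st}(e),\qquad C_e=\sum_{\{s,t\}}|p_{st}(u)-p_{st}(v)|,\qquad H_e=\|(L^+)^{k/2}(1_u-1_v)\|.
\]
The sums run over pairs in the component of $e$. We write $M$ for the largest score in the current graph.

\paragraph{Communities.}
Fix $\phi\in(0,1/2]$. A partition $V_1,\dots,V_r$ with $r\ge2$ is an \term{$(h,\phi)$-clustering} if every $G[V_i]$ has at least $\phi n$ vertices, edge expansion at least $h$, and maximum degree at most $h/\phi$. Thus $r\le1/\phi$. The remaining edges are \term{cross edges}, and $c$ is their number. Implicit constants may depend on $\phi$, as do the small constant $\delta>0$ and the large constant $C$. We take $n$ sufficiently large.

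A component is \term{large} if it has at least $\phi n/2$ vertices. Except in Section~\ref{sec:k}, we stop the algorithm as soon as there are $r$ large components. This rule only selects a level of the usual dendrogram. The \term{error} of a partition is the minimum of $n-\sum_i|K_i\cap V_i|$ over choices of distinct parts $K_1,\dots,K_r$, padded with empty parts if necessary.

\paragraph{Block Model.}
The \term{stochastic block model} has a fixed number of blocks of size $N$. Pairs are joined independently, with probability $p$ inside a block and $q\le p$ otherwise. If $np\ge C\log n$, the scalar and matrix Chernoff bounds \citep{T12} show that with high probability (w.h.p.) each block has degrees at most $2pN$ and $\lambda_2\ge pN/2$. The blocks then form an $(h,\phi)$-clustering with $h=pN/4$ and constant $\phi$.

\section{Shortest-Path Betweenness Recovers Communities}\label{sec:bet}

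\begin{theorem}\label{thm:main}
Let $G$ have an $(h,\phi)$-clustering with $c$ cross edges, and put $\rho=\ln(2n/h)$. If
\[
c\le\frac{\delta h^2}{\rho^2\ln^3n},
\]
then Girvan--Newman with shortest-path betweenness stops after $O(c\rho^2\log n)$ deletions, with error $O(c\rho^2\log n/h)$.
\end{theorem}

The error is always $o(n)$. It is zero when $c$ is below a small multiple of $h/(\rho^2\log n)$.

\begin{corollary}
In the block model with constant $p$ and $q\le\delta/\ln^3n$, where $\delta$ also depends on $p$, the algorithm w.h.p.\ has error $O(n/\log^2n)$.
\end{corollary}

The algorithm may delete edges inside communities, so the proof counts deletions instead of identifying them. Each pair of vertices has a limited amount of betweenness to spend.

\begin{lemma}[Budget]\label{lem:budget}
Delete edges one at a time in any order, and fix $s\ne t$ and $R\ge1$. Consider the deletions made while $s$ and $t$ are at distance at most $R$. The values $\pi_{st}(e)$, each evaluated just before $e$ is deleted, sum to at most $R^2\ln n$.
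\end{lemma}

Most pairs inside a community stay close.

\begin{lemma}[Cores]\label{lem:prune}
Let $G$ have an $(h,\phi)$-clustering, and let $F$ be a set of at most $\tau\le\phi hn/20$ edges. There is a set $P$ of at most $2\tau/h$ vertices such that each \term{core} $U_i=V_i\setminus P$ induces a connected subgraph of $G-F$ with diameter at most $\ell_0=O(\rho)$.
\end{lemma}

The difficulty lies with distant pairs, whose budget grows like $R^2$. However, a long shortest path must run through a narrow part of $P$. This forces the highest score, and hence the price of every deletion, to grow like $R^2$ as well.

\begin{lemma}[Price]\label{lem:price}
In the setting of Lemma~\ref{lem:prune}, let $G-F\subseteq G'\subseteq G$ and $R\ge R_0:=40r(\ell_0+1)$. Suppose a component of $G'$ contains a core and two vertices $s,t$ at distance at least $R$. Then the largest betweenness in $G'$ is $\Omega(nR^2/|P|)$. If $s,t\notin P$, it is $\Omega(n^2R^2/|P|^2)$.
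\end{lemma}

The factors $R^2$ cancel, so distant pairs pay for only $O(|P|^2\log^2n)$ deletions. Producing $P$ takes about $h|P|$ deletions. The feedback therefore dies out while $|P|\ll h/\log^2n$. The proofs are in Appendix~\ref{apx:bet}.

\section{A Matching Obstruction}\label{sec:zip}

\begin{theorem}\label{thm:zip}
There are absolute constants $\phi>0$ and $K\in\mathbb N$ with the following property. For all integers $d\ge1$ and $\ell\ge2$, some graph on $n=8Kd\ell$ vertices has an $(h,\phi)$-clustering into two halves, with $h=\Theta(d)$ and $c=O(h^2)$, on which every level of the Girvan--Newman dendrogram has error at least $n/4$. The first split cuts $\Omega(m)$ edges. This holds for both shortest-path and current-flow betweenness.
\end{theorem}

One community contains a long tube that is stitched to the rest of that community. The cross edges enter at one end of the tube. Traffic overloads the stitches, and the algorithm unzips the whole tube.

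\subsection{Application: A Guarded Algorithm}

Unzipping creates long shortest paths, which are easy to detect. Put $\varepsilon=\phi^2/32$. A \term{thin ball cut} of a component $Q$ is a cut $(S,Q\setminus S)$, where $S\ne Q$ is a ball, with at most $\varepsilon\min\{\vol(S),\vol(Q\setminus S)\}$ edges. The \term{guarded algorithm} ignores components that are not large and repeats the following step.
\begin{quote}
If some large component has diameter greater than $R_1=C\ln n$, delete a thin ball cut with the fewest edges. Otherwise, delete an edge of largest shortest-path betweenness.
\end{quote}

\begin{theorem}\label{thm:guard}
Let $G$ have an $(h,\phi)$-clustering with $c\le\delta hn/\ln^3n$. The guarded algorithm stops after deleting $O(c\log^3n)$ edges, with error $O(c\log^3n/h)$.
\end{theorem}

Here $m=\Theta(hn)$. In the block model, the error is w.h.p.\ $o(n)$ whenever $np\ge C\log n$ and $q=o(p/\log^3n)$. The proofs are in Appendix~\ref{apx:zip}.

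\section{Current Flow and $k$-Harmonic Distance}\label{sec:elec}

For the electrical scores we can name edges that are never deleted.

\begin{theorem}\label{thm:elec}
Let $U_1,\dots,U_r$ be disjoint sets of at least $\phi n/2$ vertices each, with $\lambda_2(G[U_i])\ge\lambda>0$. Suppose each vertex of $U_i$ has at most $\beta$ neighbors outside $U_i$, and put $\Gamma=(2+\ln n)/\lambda$. Assume that either
\begin{enumerate}
\item the score is current-flow betweenness and $\beta\Gamma\le\phi/4$, or
\item the score is the $k$-harmonic distance, $k\ge2$, and $\beta\Gamma\le n^{-1/k}/4$.
\end{enumerate}
Then no edge inside any $U_i$ is deleted as long as two of these sets share a component.
\end{theorem}

\begin{corollary}\label{cor:elec}
Use current-flow betweenness, or the $k$-harmonic distance with $k\ge\ln n$.
\begin{enumerate}
\item On any $(h,\phi)$-clustering with $c\le\delta h^2/\ln^2n$, the error is at most $\sqrt{2c}$.
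\item In the block model with $np\ge C\ln^2n$ and $q\le\delta p/\ln n$, the algorithm w.h.p.\ deletes exactly the cross edges.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{apx:elec}.

\section{The Threshold for Fixed $k$}\label{sec:k}

We now take two blocks. As in Algorithm~2 of \citet{BLWN24}, we stop when the graph first has two components.

\begin{theorem}\label{thm:k}
Fix $p,\gamma\in(0,1)$ and an integer $k\ge2$. Consider the block model with two blocks of size $N$, and put
\[
q_*=p\,(k2^kN)^{-1/(k+1)}.
\]
The following hold w.h.p.\ for $k$-harmonic Girvan--Newman.
\begin{enumerate}
\item If $q\le(1-\gamma)q_*$, it returns the two blocks.
\item If $q\ge(1+\gamma)2^{1/(k+1)}q_*$, one returned part has at most $N^\gamma$ vertices.
\end{enumerate}
\end{theorem}

For the biharmonic distance, the transition in $q/p$ thus lies between $(4n)^{-1/3}$ and $(2n)^{-1/3}$. By Corollary~\ref{cor:elec}, current-flow betweenness does polynomially better under the same stopping rule, and so does $k\ge\ln n$.

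The failure is again caused by feedback. Deleting an edge at a vertex raises the scores of its other edges. Above the threshold, a vertex that has lost its cross edges goes on to lose internal ones. The synthetic experiments of \citet{BLWN24} are small and have more than two blocks, but they show the same symptom. The purities $0.347$ and $0.216$ reported there for this algorithm are $52/150$ and $54/250$, the values obtained by splitting off single vertices. The proof is in Appendix~\ref{apx:k}.

\section{Conclusion}

For both classical scores, the worst-case tolerance of Girvan--Newman is $h^2$ cross edges up to logarithmic factors. We do not know whether these factors are needed.

On random graphs our picture of the unguarded shortest-path algorithm is incomplete. Theorem~\ref{thm:main} needs $q\le p^2/\mathrm{polylog}\,n$, which is close to the best possible only when the graph is dense. It is open whether the guard can be dropped in sparse block models, and whether a constant ratio $p/q$ suffices in dense ones. The exact constant in Theorem~\ref{thm:k} is also open.

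\appendix

\section{Proofs from Section~\ref{sec:bet}}\label{apx:bet}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Distances never decrease, so the deletions made at a given distance $\ell$ are consecutive. At the start there are at most $n^{\ell-1}$ paths of length $\ell$ from $s$ to $t$. Deleting $e$ multiplies their number by $1-\pi_{st}(e)\le\exp(-\pi_{st}(e))$. Just before the last of these deletions, at least one path remains. Hence they contribute at most $(\ell-1)\ln n+1\le\ell\ln n$. Now sum over $\ell\le R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Choose a maximal $P_i\subseteq V_i$ with $|P_i|\le|V_i|/2$ that has at most $h|P_i|/2$ outgoing edges in $(G-F)[V_i]$. Then $F$ has at least $h|P_i|/2$ edges inside $V_i$. So $P=\bigcup_iP_i$ satisfies $|P|\le2\tau/h\le\phi n/10$.

Suppose $S\subseteq U_i$ has $|S|\le|U_i|/2$ and fewer than $h|S|/2$ outgoing edges in $(G-F)[U_i]$. Then $Q=P_i\cup S$ has at most $h|Q|/2$ outgoing edges in $(G-F)[V_i]$. Maximality gives $|Q|>|V_i|/2$, while $|Q|\le(|V_i|+|P_i|)/2\le0.55|V_i|$. Expansion applied to $V_i\setminus Q$ yields $|F|\ge(0.45-0.275)h|V_i|>\tau$, a contradiction.

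Thus $(G-F)[U_i]$ has expansion at least $h/2$. Its balls of radius one have at least $h/2$ vertices. Each further step multiplies their size by at least $1+\phi/2$, until they contain more than half of $U_i$. The diameter is therefore $O(\rho)$.
\end{proof}

We record two consequences, for any $G'$ with $G-F\subseteq G'\subseteq G$.

\paragraph{Stopping.}
Each core has at least $0.9\phi n$ vertices, and $|P|<\phi n/2$. So a component of $G'$ is large exactly when it contains a core. If there are $r$ large components, the error is at most $|P|$. Otherwise two cores share a component. Every path between them uses a cross edge, so that component has an edge with
\begin{equation}\label{eq:base}
\bet(e)\ge\frac{(\phi n/2)^2}{c}.
\end{equation}

\paragraph{Layers.}
Suppose the breadth-first layers $0,\dots,\lceil R/2\rceil$ from some vertex of $G'$ are nonempty, where $R\ge R_0$. The layers that meet a given core form an interval of at most $\ell_0+1$ layers. At least $R/2-R/40$ of the listed layers therefore lie in $P$, and they form at most $r+1\le3r/2$ intervals. Hence
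\begin{equation}\label{eq:run}
\text{some $\ell$ consecutive layers among them lie in $P$, where }\ell-1\ge\frac R{4r}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Choose a vertex $v$ in a core $U$ of the component, with $v=s$ if $s\notin P$. One of $s,t$ is at distance at least $R/2$ from $v$. Take the layers in \eqref{eq:run}, with sizes $a_1,\dots,a_\ell$ in order of distance from $v$. All of $U$ lies before them. At most $a_ia_{i+1}$ edges join the $i$th of these layers to the next.

If $s,t\notin P$, the core of $t$ lies after these layers. Some $i<\ell$ has $a_i+a_{i+1}\le2|P|/(\ell-1)$, and so $a_ia_{i+1}\le|P|^2/(\ell-1)^2$. All paths between the two cores use these edges, which proves the second claim.

For the first claim, put $m_i=a_i+\dots+a_\ell$, $m_{\ell+1}=0$ and $\alpha_i=a_i/\sqrt{m_i}$. Counting paths from $U$ gives
\[
M\ge\frac{|U|\,m_{i+1}}{a_ia_{i+1}}\qquad(i<\ell).
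\]
Since $\alpha_i\le2(\sqrt{m_i}-\sqrt{m_{i+1}})$, some $i<\ell$ has $\alpha_i+\alpha_{i+1}\le4\sqrt{|P|}/(\ell-1)$. If $m_{i+1}\ge m_i/2$, then $a_ia_{i+1}/m_{i+1}\le\sqrt2\,\alpha_i\alpha_{i+1}$. Otherwise $a_i>m_i/2$, and $a_ia_{i+1}/m_{i+1}\le a_i\le2\alpha_i^2$. In both cases $a_ia_{i+1}/m_{i+1}\le32|P|/(\ell-1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $c\ge1$ and put $\tau=\lceil C_0c\rho^2\ln n\rceil$, with $C_0$ chosen below. Since $h\le n$, we have $\tau\le\phi hn/20$ when $\delta$ is small. Run the algorithm until it stops or has made $\tau$ deletions, and let $F$ be the set of deleted edges. Apply Lemma~\ref{lem:prune} once, to this final set. The resulting cores and set $P$ serve for all earlier graphs too.

At most $|P|^2$ deletions occur in components without a core. For each other deleted edge $e$, charge $\pi_{st}(e)/M$ to the pair $\{s,t\}$, evaluated just before the deletion. These charges sum to one because $\bet(e)=M$. We group them by the current distance between $s$ and $t$.

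By \eqref{eq:base} and Lemma~\ref{lem:budget}, the charges at distance less than $R_0$ total
\[
O\Big(n^2\cdot R_0^2\log n\cdot\frac c{n^2}\Big)=O(c\rho^2\log n).
\]
Next let $R=2^iR_0\le n$ with $i\ge0$, and consider distances in $[R,2R)$. Each pair has budget at most $4R^2\ln n$. At most $n|P|$ pairs meet $P$. By the two parts of Lemma~\ref{lem:price}, these charges total
\[
O\Big(n|P|\cdot R^2\log n\cdot\frac{|P|}{nR^2}+n^2\cdot R^2\log n\cdot\frac{|P|^2}{n^2R^2}\Big)=O(|P|^2\log n).
\]
There are $O(\log n)$ values of $R$, and $|P|\le2\tau/h$. Thus, for a constant $C_1$ depending only on $\phi$,
\[
|F|\le C_1\Big(c\rho^2\ln n+\frac{\tau^2\ln^2n}{h^2}\Big).
\]
Take $C_0=4C_1$, and then $\delta$ so small that $\tau\le h^2/(4C_1\ln^2n)$. This gives $|F|\le\tau/2$, so the algorithm has stopped. Its error is at most $|P|\le2\tau/h$.
\end{proof}

\section{Proofs from Section~\ref{sec:zip}}\label{apx:zip}

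\begin{lemma}\label{lem:glue}
Let $G$ have maximum degree at most $\Delta$, and let $0<g\le\Delta$. Suppose $\lambda_2(G[W])\ge g$ and every vertex outside $W$ has at least $g$ neighbors in $W$. Then $\lambda_2(G)\ge g^2/(3\Delta)$.
\end{lemma}
\begin{proof}
Shift a vector $x$ to have mean zero on $W$. Let $\mathcal E_0$ and $\mathcal E_1$ be the sums of $(x_u-x_v)^2$ over the edges inside and leaving $W$, respectively. For $v\notin W$, average $x_v^2\le2(x_v-x_u)^2+2x_u^2$ over its neighbors $u\in W$. Summing gives
\[
\|x\|^2\le\frac{2\mathcal E_1}g+\Big(1+\frac{2\Delta}g\Big)\frac{\mathcal E_0}g\le\frac{3\Delta}{g^2}\,x^TLx.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zip}]
\textbf{The graph.} Put $a=Kd$, with $K\ge640$. The vertices are grouped into independent \emph{classes} of size $a$. A \emph{bundle} is a complete bipartite graph between two classes. To blow up a graph, replace its vertices by classes and its edges by bundles.

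Let $G[V_1]$ be the blow-up of a bounded-degree expander on $4\ell$ vertices. The community $V_2$ has three parts.
\begin{itemize}
\item $X=X_1\cup\dots\cup X_\ell$ is the blow-up of a bounded-degree expander that contains the path $1,2,\dots,\ell$.
\item $Y=Y_1\cup\dots\cup Y_\ell$, where a bundle joins $Y_i$ to $X_i$.
\item The tube $T_1,\dots,T_{2\ell}$ is the blow-up of a path.
\end{itemize}
Join $T_{2i}$ to $Y_i$ by a $d$-regular bipartite graph, the $i$th \emph{stitch}. The cross edges are one bundle from a class of $V_1$ to $T_1$. Thus $n=8a\ell$ and $c=a^2$.

The Laplacian eigenvalues of a blow-up are $a$ times the eigenvalues and the degrees of the base graph. So $V_1$ and $X$ have $\lambda_2=\Omega(a)$. Apply Lemma~\ref{lem:glue} three times, adding $Y$, the even tube classes, and the odd tube classes. For fixed $K$ this gives $\lambda_2(G[V_2])=\Omega(d)$. All degrees are $O(d)$, so we have the required clustering.

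We show that whenever all bundles are intact and some stitch edge remains, no bundle edge has the highest score. The algorithm then deletes exactly the $ad\ell=\Omega(m)$ stitch edges before its first split. That split separates the tube from $X\cup Y$, and each has $n/4$ vertices. The theorem follows.

Let $i_0$ be the index of the first nonempty stitch. Call a class \emph{plain} if it is not of the form $T_{2i}$ or $Y_i$. Permuting a plain class is an automorphism of the current graph. Every bundle has a plain side.

\textbf{Shortest paths.} Take a shortest path from $s\in V_1$ to $X$, and suppose it first enters $X$ in $X_i$. It has just used stitch $i$. All vertices of $T_{2i_0}$ have the same distance $\ell_s$ from $s$, so the path has so far taken at least $\ell_s+2(i-i_0)+2$ steps. Going through stitch $i_0$ and then along $X$ takes only $\ell_s+2+(i-i_0)$ steps. Hence $i=i_0$, and
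\[
M\ge\frac{|V_1||X|}{ad}=\frac{Kn^2}{16a^2}.
\]

Now let $\{u,v\}$ be a bundle edge with $u$ in a plain class. The $a$ edges from that class to $v$ have equal betweenness. We bound their sum. Paths ending at $v$ contribute at most $n$. Paths using a stitch edge at $v$ contribute at most $dM$. Every other contributing path enters and leaves $v$ by bundle edges. Replacing $v$ by any vertex of its class gives another shortest path. So for each pair these paths form at most a $1/a$ fraction, and each is counted at most twice. Therefore
\[
\bet(\{u,v\})\le\frac{n+dM+n^2/a}{a}\le\frac{2n^2}{a^2}+\frac MK<M.
\]

\textbf{Current flow.} Suppose a bundle edge $\{u,v\}$ attains $M$. Two vertices $w,w'$ of a class have the same bundle neighbors, at least $a$ of them. Subtract their equations in $Lp_{st}=1_s-1_t$ and sum over pairs. Each has at most $d$ stitch edges, so
\[
\sum_{\{s,t\}}|p_{st}(w)-p_{st}(w')|\le\frac{2(n+dM)}a.
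\]
The distance from $p_{st}(w)$ to a median of its class is at most twice the average of $|p_{st}(w)-p_{st}(w')|$ over that class. The medians on the two sides of a bundle differ by at most $4/a^2$. Indeed, if they differ, at least $a^2/4$ edges leave the superlevel set of the higher median with a drop of at least that difference, and the total current leaving a superlevel set is at most one. Hence $M\le2n^2/a^2+8(n+dM)/a$, which gives $M\le20n^2/a^2$.

Let $x$ be the average of $p_{st}$ over $s\in V_1$ and $t\in X$. It is constant on each plain class, and its drop across any edge is at most $g=320/a^2$. So each stitch carries current at most $320/K$. Put $J=\lfloor K/640\rfloor$. Any $J$ stitches carry at most $1/2$, while all stitches together carry $1$. There is thus a first nonempty stitch $i_1\ge i_0+J$. Each tube bundle between $T_{2i_0-1}$ and $T_{2i_1-1}$ carries net current at least $1/2$. That current is $a^2$ times the difference of the class means, so
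\begin{equation}\label{eq:drop}
x(T_{2i_0-1})-x(T_{2i_1-1})\ge J/a^2.
\end{equation}

Let $\bar x$ be the mean of $x$ on $X$. Let $\mathcal E$ be the energy of $x$ on the subgraph induced by $X$, $Y$ and the classes $T_j$ with $j\ge2i_0-1$. A unit current enters this subgraph at $T_{2i_0-1}$ and leaves uniformly on $X$, so $\mathcal E=x(T_{2i_0-1})-\bar x$. The spectral gap of $X$ gives $|x(X_i)-\bar x|=O(\sqrt{\mathcal E}/a)$. For $i\in\{i_0,i_1\}$, a path of length three joins $T_{2i-1}$ to $X_i$. Hence $\mathcal E\le3g+O(\sqrt{\mathcal E}/a)$, and so $\mathcal E=O(1/a^2)$. The left side of \eqref{eq:drop} is then $O(1/a^2)$, with a constant independent of $K$. For large $K$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guard}]
Assume $c\ge1$. Put $\tau=\lceil C_0c\ln^3n\rceil$, and take $\delta$ so small that $\tau\le\phi hn/20$. Run the algorithm until it stops or has deleted more than $\tau$ edges. Apply Lemma~\ref{lem:prune} to the edges deleted before the last step. In the original graph, $\vol(P)\le|P|h/\phi+2c\le\nu:=4\tau/\phi$.

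At a betweenness step, all contributing pairs are within distance $R_1$. By \eqref{eq:base} and Lemma~\ref{lem:budget}, there are $O(cR_1^2\log n)$ such steps. This is at most $\tau/4$ when $C_0$ is large compared with $C$.

At a guard step, apply \eqref{eq:run} with $R=R_1$. Let $e_1,\dots,e_{\ell-1}\ge1$ count the edges between consecutive layers of the run. At most $1+\log_{1+\varepsilon}n^2$ indices satisfy $e_i>\varepsilon\sum_{j<i}e_j$, and the same holds for $e_i>\varepsilon\sum_{j>i}e_j$. For large $C$, some index satisfies neither. It gives a thin ball cut with at most $\varepsilon\nu$ edges. So every guard step deletes at most $\varepsilon\nu$ edges. (The same count over all layers shows that a guard step is always possible.)

A guard step other than the last step splits no core. At most $r-1$ of them have a core on both sides. Each of the others cuts off a subset of $P$, which is never touched again. These subsets are disjoint, so thinness bounds their total cost by $\varepsilon\nu$. Including the last step, the guard deletes at most $(r+1)\varepsilon\nu\le\tau/4$ edges.

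The total is at most $\tau/2$, so the algorithm has stopped. Lemma~\ref{lem:prune}, applied now to all deleted edges, bounds the error by $2\tau/h$.
\end{proof}

\section{Proofs from Section~\ref{sec:elec}}\label{apx:elec}

Let $U$ be a set with $\lambda_2(G[U])\ge\lambda$ whose vertices have at most $\beta$ outside neighbors each. Put $\Gamma=(2+\ln n)/\lambda$, and let $L_U$ be the Laplacian of $G[U]$. For $u,v\in U$, the vector $\psi=L_U^+(1_u-1_v)$ sums to zero, and
\[
\|\psi\|_1\le\int_0^\infty\|e^{-tL_U}(1_u-1_v)\|_1\,dt\le\int_0^\infty\min\{2,\sqrt{2n}\,e^{-\lambda t}\}\,dt\le\Gamma.
\]
Every vector $x$ on $V$ satisfies
\begin{equation}\label{eq:green}
x_u-x_v=\sum_{w\in U}\psi_w\Big((Lx)_w-\sum_{w'\sim w,\ w'\notin U}(x_w-x_{w'})\Big).
\end{equation}

\begin{lemma}\label{lem:low}
If $H_e\le M$ for every edge, then for all $u,v\in U$,
\[
\sum_{0<\lambda_i\le1/\Gamma}\lambda_i^{-k}\big(y_i(u)-y_i(v)\big)^2\le(2\beta\Gamma M)^2.
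\]
\end{lemma}
\begin{proof}
Let $\mathcal X$ be the set of vectors $\sum_{0<\lambda_i\le1/\Gamma}t_i\lambda_i^{-k/2}y_i$ with $\sum t_i^2\le1$. Each $x\in\mathcal X$ changes by at most $M$ across an edge, and $\Gamma Lx\in\mathcal X$. Let $\omega$ be the maximum of $x_u-x_v$ over $x\in\mathcal X$ and $u,v\in U$. On $U$, the vector $Lx$ is within $\omega/(2\Gamma)$ of a constant. Since $\psi$ sums to zero, \eqref{eq:green} gives $\omega\le\omega/2+\beta\Gamma M$. The sum in the lemma is at most $\omega^2$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $S$ be a nonempty proper subset of a component $Q$, with $c_S$ outgoing edges. Put $\mu=|S||Q\setminus S|/|Q|$. For $k\ge2$, some outgoing edge has $H_e^2\ge\mu^{k-1}/c_S^k$.
\end{lemma}
\begin{proof}
Work in $Q$, and let $f$ be $1_S$ minus its mean. Then $\|f\|^2=\mu$ and $f^TLf=c_S$. Also, $Lf$ is the sum of $1_u-1_v$ over the edges with $u\in S$ and $v\notin S$. The triangle inequality and Jensen's inequality give
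\[
c_S^2\max_eH_e^2\ge\|(L^+)^{k/2}Lf\|^2=\sum_{i\ge2}\lambda_i^{2-k}\langle f,y_i\rangle^2\ge\mu(c_S/\mu)^{2-k},
\]
where the maximum is over the outgoing edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elec}]
Inductively, every $G[U_i]$ is intact. Suppose $U$ and $U'$ are two of the sets in one component, with $|U|\le|U'|$. At most $\beta|U|$ edges leave $U$. Let $e$ be an edge inside any $U_i$.

For current flow, each pair in $U\times U'$ sends a unit current out of $U$. So $M\ge|U'|/\beta\ge\phi n/(2\beta)$. Apply \eqref{eq:green} in $U_i$ to each $p_{st}$ and sum the absolute values:
\[
C_e\le n\Gamma+\beta\Gamma M\le(2/\phi+1)\beta\Gamma M<M.
\]

For the $k$-harmonic distance, apply Lemma~\ref{lem:cut} to $U$. Here $|U|/2\le\mu\le n$, so $M^2\ge(2\beta)^{-k}/n$. The eigenvalues above $1/\Gamma$ contribute at most $2\Gamma^k$ to $H_e^2$. Together with Lemma~\ref{lem:low}, this gives
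\[
H_e^2\le\big(2n(2\beta\Gamma)^k+(2\beta\Gamma)^2\big)M^2\le\tfrac34M^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:elec}]
Note that $n^{-1/k}\ge1/e$. For the first part, let $P$ be the set of vertices with more than $\sqrt{2c}$ cross edges, so that $|P|\le\sqrt{2c}$. Apply Theorem~\ref{thm:elec} to $U_i=V_i\setminus P$ with $\beta=2\sqrt{2c}$ and $\lambda=\phi h/2-\sqrt{2c}\ge\phi h/4$. The large components are exactly those that contain some $U_i$, so the error is at most $|P|$.

For the second part, take $U_i=V_i$ and $\lambda=pN/2$. By the Chernoff bound, w.h.p.\ we may take $\beta=O(qn+\log n)$.
\end{proof}

\section{Proofs from Section~\ref{sec:k}}\label{apx:k}

Here $n=2N$, and constants may depend on $p$, $k$ and $\gamma$. Put $d=(p+q)N$ and $\chi=1_{V_1}-1_{V_2}$. Let $d_u$ and $c_u$ be the degree and the number of cross edges of $u$ in the current graph.

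By the scalar and matrix Bernstein inequalities \citep{T12}, we may assume the following about the initial graph. All internal and cross degrees are within $O(\sqrt{N\log N})$ of their means. So are the Laplacians of the graph and of both blocks, in operator norm. There are $qN^2+O(N\log N)$ cross edges. In particular, each block has $\lambda_2=pN-o(N)$, and $\lambda_2(G)=2qN+O(\sqrt{N\log N})$. Note also that $q_*N=\Omega(N^{2/3})$.

\subsection{Approximating the Scores}

\begin{lemma}\label{lem:entries}
Consider a connected graph on $2N$ vertices with minimum degree $\Omega(N)$, and an edge $\{u,v\}$. If $\lambda_3=\Omega(N)$ and $\|y_2\|_\infty=O(N^{-1/2})$, then
\[
H_{uv}^2=d_u^{-k}+d_v^{-k}+\lambda_2^{-k}\big(y_2(u)-y_2(v)\big)^2+O(N^{-k-1}).
\]
If instead $\lambda_2=\Omega(N)$, the same formula holds with the $y_2$ term omitted.
\end{lemma}
\begin{proof}
Let $Q_j=\sum_i\lambda_i^{-j}y_iy_i^T$, summed over $i\ge3$ in the first case and over $i\ge2$ in the second. The following estimates are entrywise. We have $Q_0=I+O(1/N)$, and so $AQ_0=O(1)$. Also $AQ_jA=O(N^{1-j})$, because the rows of $A$ have norm at most $\sqrt n$ and $Q_j$ has operator norm $O(N^{-j})$. From $LQ_j=Q_jL=Q_{j-1}$ we get
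\[
AQ_j=(AQ_{j-1}+AQ_jA)D^{-1},\qquad Q_j=D^{-1}(Q_{j-1}+AQ_j).
\]
By induction, $AQ_j=O(N^{-j})$ and $Q_j=D^{-j}+O(N^{-j-1})$. Take $j=k$.
\end{proof}

Next suppose $q=o(1)$, and consider a connected spanning subgraph whose minimum degree and $\lambda_3$ are $\Omega(N)$. We have $(L\chi)_u=2c_u\chi_u$, so $\lambda_2\le\frac2n\sum_uc_u=o(N)$. Let $\zeta$ be the part of $\chi$ orthogonal to $y_2$. For any $\mu=o(N)$,
\begin{equation}\label{eq:fiedler}
\|\zeta\|^2=O\Big(\sum_u\frac{(2c_u-\mu)^2}{N^2}\Big),\quad
\lambda_2=\frac2n\sum_uc_u+O(\|\zeta\|^2),\quad
|\zeta_u|=O\Big(\frac{|2c_u-\lambda_2|}N+\frac{\|\zeta\|}{\sqrt N}\Big).
\end{equation}
The first estimate follows from $\|(L-\mu)\chi\|\ge(\lambda_3-\mu)\|\zeta\|$. The second follows from $\chi^TL\chi=\lambda_2(n-\|\zeta\|^2)+\zeta^TL\zeta$. The third follows from $(d_u-\lambda_2)\zeta_u=(2c_u-\lambda_2)\chi_u+(A\zeta)_u$.

Taking $\mu=0$ gives $\|\zeta\|^2=o(N)$ and $\|\zeta\|_\infty=o(1)$. Up to sign,
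\begin{equation}\label{eq:y}
y_2=\frac{\chi-\zeta}{\sqrt{n-\|\zeta\|^2}},\qquad\text{so}\qquad y_2(u)=\frac{\chi_u+o(1)}{\sqrt n}.
\end{equation}
In particular, Lemma~\ref{lem:entries} applies.

\subsection{Proof of Theorem~\ref{thm:k}, Part 1}

Put $\beta=(1-\gamma/2)q_*N$, so that $c_u\le\beta$ for all $u$. Suppose only cross edges have been deleted, and at least one remains. The intact blocks give $\lambda_3=\Omega(N)$, and $\lambda_2\le2\beta$.

Compare a cross edge with an internal edge in Lemma~\ref{lem:entries}. By \eqref{eq:y}, the $y_2$ term favors the cross edge by at least $(2-o(1))/(N(2\beta)^k)$. All degrees lie in an interval of length $(1+o(1))\beta$ near $pN$. So the other terms differ by at most $(2+o(1))k\beta/(pN)^{k+1}$. The ratio of these two bounds tends to $(1-\gamma/2)^{-(k+1)}>1$. Hence the next deleted edge is again a cross edge.\qed

\subsection{Proof of Theorem~\ref{thm:k}, Part 2}

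We show that the deletions concentrate on a few vertices of unusually low degree. By passing to subsequences, we may assume that $q=N^{-\kappa+o(1)}$ with $\kappa\in[0,1/3]$, and that either $q=o(1)$ or $q=\Omega(1)$. Put
\[
\varepsilon=\frac1{100}\min\Big\{\gamma,\frac1{k+1}\Big\},\qquad \beta=qN,\qquad b=\frac4{n(2\beta)^k}\cdot\frac{d^{k+1}}k.
\]
The number $b$ is the advantage of a cross edge, measured in units of degree. We have $b=O(q^{-k})=O(N^{1-1/(k+1)})$ and $b/\beta=2(1+q/p)^{k+1}(q_*/q)^{k+1}$. In both cases for $q$, it follows that $b\le(1-2\gamma')\beta$ for some constant $\gamma'>0$.

\paragraph{The initial graph.}
Let $w_v=d-\deg_G(v)$ and $\Lambda=\sqrt{2N(p(1-p)+q(1-q))\ln N}$, so that $|w_v|=O(\Lambda)$. Define
\[
Z=\{v:w_v\ge(1-5\varepsilon)\Lambda\},\qquad
\theta=\max\{t_1\Lambda,\ b+t_2\Lambda\},
\]
where $t_1=\sqrt{1/2-\varepsilon}$ and $t_2=\sqrt{1/2-\kappa-\varepsilon}$. Both exceed $0.4$. For an edge $\{u,v\}$, let $\val_u(v)=w_v+b$ if it is a cross edge, and $\val_u(v)=w_v$ otherwise. The following hold w.h.p.
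\begin{enumerate}
\item[(i)] $|Z|\le N^{10\varepsilon}$, and some $u_0\in Z$ has $w_{u_0}\ge(1-\varepsilon)\Lambda$.
\item[(ii)] Every $u$ has at least $N^{1/2+\varepsilon-o(1)}$ neighbors $v$ with $\val_u(v)\ge\theta$.
\item[(iii)] Every $u$ has at most $N^{1/2-\varepsilon}$ neighbors $v$ with $\val_u(v)\ge\theta+3\varepsilon\Lambda$.
\end{enumerate}

To see this, fix $t\in(0,1)$. Moderate deviations for Bernoulli sums give $\Pr(w_v\ge t\Lambda+O(1))=N^{-t^2+o(1)}$. Each edge variable affects only two of these events. For such families, the Chernoff bound holds with its exponent halved \citep{GLSS15}. So each block has $N^{1-t^2+o(1)}$ such vertices, except with probability $\exp(-N^{\Omega(1)})$. This proves (i).

Now apply the same count in $G-u$, and then expose the edges at $u$, which change each other degree by at most one. For the values of $t$ used below, $u$ has $N^{1-t^2+o(1)}$ internal neighbors, or $N^{1-\kappa-t^2+o(1)}$ cross neighbors, with $w_v\ge t\Lambda$. Use $t_1$ for internal and $t_2$ for cross neighbors. The exponent is $1/2+\varepsilon$ at $t=t_i$, and it lies between $0.4$ and $1/2-1.4\varepsilon$ at $t=t_i+3\varepsilon$. A union bound over $u$ proves (ii) and (iii).

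\paragraph{The invariant.}
Put $U=V\setminus Z$. We prove by induction that, up to and including the first split,
\begin{equation}\label{eq:inv}
\text{every deleted edge $\{u,v\}\subseteq U$ has }\val_u(v),\ \val_v(u)\ge\theta+3\varepsilon\Lambda.
\end{equation}
By (i) and (iii), this implies that each vertex of $U$ has lost $o(\sqrt N)$ edges. Removing edges of maximum degree $j$ changes the Laplacian by at most $2j$ in norm. Thus $U$ induces a graph with $\lambda_2\ge\beta$, and each $U\cap V_i$ induces one with $\lambda_2\ge pN/2$. In particular $U$ stays connected, so the first split cuts off a subset of $Z$. The theorem follows.

For the inductive step, assume \eqref{eq:inv} holds so far and the current graph is connected.

\paragraph{Case 1: some degree is below $pN/12$.}
Lemma~\ref{lem:cut}, applied to that single vertex, gives $M^2\ge\frac12(12/(pN))^k\ge8(3/(pN))^k$. Let $\Gamma=(2+\ln n)/\beta$. For an edge $\{u,v\}\subseteq U$, split the spectral sum for $H_{uv}^2$ into three ranges.
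\begin{itemize}
\item Eigenvalues above $pN/3$ contribute at most $2(3/(pN))^k\le M^2/4$.
\item Eigenvalues up to $1/\Gamma$ contribute at most $(2|Z|\Gamma M)^2=o(M^2)$, by Lemma~\ref{lem:low}.
\item We have $(d_u-\lambda_i)y_i(u)=(Ay_i)_u$ and $\sum_i(Ay_i)_u^2=d_u$. So $\sum_{\lambda_i\le pN/3}y_i(u)^2=O(1/N)$, and likewise for $v$. The remaining eigenvalues therefore contribute $O(\Gamma^k/N)$. This is $o(N^{-k})$, because $\beta=\Omega(N^{k/(k+1)})$.
\end{itemize}
Hence $H_{uv}<M$, and the next deleted edge meets $Z$.

\paragraph{Case 2: all degrees are at least $pN/12$.}
Rescale the scores as $S_{uv}=(H_{uv}^2-2d^{-k})d^{k+1}/k$, which preserves their order. Let $j_u$ be the number of edges that $u$ has lost. We claim that, uniformly over edges,
\begin{align}
S_{uv}&\ge w_u+\val_u(v)+(1-o(1))(j_u+j_v)-o(\sqrt N),\label{eq:lo}\\
S_{uv}&\le w_u+\val_u(v)+o(\sqrt N)\qquad\text{if }u,v\in U.\label{eq:hi}
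\end{align}
By convexity, $(d_u^{-k}-d^{-k})d^{k+1}/k\ge d-d_u=w_u+j_u$. For $u\in U$, equality holds up to $O(\log N)$.

If $q=\Omega(1)$, Lemma~\ref{lem:glue} with $W=U$ gives $\lambda_2=\Omega(N)$. Since $b=O(1)$, the claim follows from the second part of Lemma~\ref{lem:entries}.

If $q=o(1)$, Lemma~\ref{lem:glue} in each block gives $\lambda_3=\Omega(N)$. Use \eqref{eq:fiedler} with $\mu=2\beta$. Only $o(N^{3/2})$ edges have been deleted, so
\[
\|\zeta\|^2=O(N^{10\varepsilon}),\qquad\lambda_2=2\beta+o(\sqrt N),\qquad|\zeta_u|=O(j_u/N+N^{-1/2+5\varepsilon}).
\]
Substitute these into \eqref{eq:y}, and recall that $b\le\beta$ and $b=O(N^{1-1/(k+1)})$. Up to an error $o(\sqrt N+j_u+j_v)$, the rescaled $y_2$ term of Lemma~\ref{lem:entries} is $b$ on cross edges and $0$ on internal edges. This proves the claim.

We now apply \eqref{eq:lo} at $u_0$, with $j=j_{u_0}$. Note that $\theta\le b+\Lambda$.
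\begin{itemize}
\item If $j\le N^{1/2+\varepsilon/2}$, then by (ii) $u_0$ still has an edge of value at least $\theta$. Its score is at least $\theta+(1-\varepsilon)\Lambda-o(\sqrt N)$.
\item If $N^{1/2+\varepsilon/2}<j\le(1-\gamma')\beta$, then $u_0$ still has a cross edge. Its score is at least $b+j/2-O(\Lambda)>\theta+\Lambda$.
\item If $j>(1-\gamma')\beta$, then every edge at $u_0$ has score at least $b+\gamma'\beta/2-O(\Lambda)>\theta+\Lambda$.
\end{itemize}
So the next deleted edge $\{u,v\}$ has $S_{uv}\ge\theta+(1-\varepsilon)\Lambda-o(\sqrt N)$. If $u,v\in U$, then \eqref{eq:hi} and $w_u<(1-5\varepsilon)\Lambda$ give $\val_u(v)\ge\theta+3\varepsilon\Lambda$. The same holds with $u$ and $v$ exchanged. This preserves \eqref{eq:inv}.\qed

\end{document}
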